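# Second-order performance guarantees for budget constrained non-monotonic feature selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of $m$ features for a support vector machine can be chosen by solving a multiple kernel learning (MKL) relaxation and rounding its solution. Yang, Xu, Lyu, and King proved that rounding loses at most a factor $1/(1-\rho)$, where $\rho$ is the largest eigenvalue of a normalized kernel matrix of the tied features. We give a deterministic polynomial-time rounding that replaces $\rho$ by $\rho\min\{1,32\Gamma/s\}$. Here $s$ is the budget left for the tied features, and $\Gamma$ is at most the sum of the eigenvalues after each is truncated at the largest leverage of a single feature. For $N$ examples and leverages of order $N/m$, the relative loss is $O(N^2/m^2)$, whereas bounds based on rank or effective dimension give $O(N/m)$. We show that the rate is optimal, through an integrality gap for every spectrum and an NP-hardness result. The guarantee extends to regression and to additive nonlinear kernels.

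*Keywords:* Feature selection; Multiple kernel learning; Budget constraint; Rounding; Integrality gap

## 1. Introduction

Measuring, storing and transmitting features is costly, so a learner often has to work with a prescribed number of them. The best subset for one budget need not contain the best subset for a smaller budget. Methods that allow for this are called non-monotonic.

We study the maximum margin version of the task. Let $\omega(q)$ be the regularized training loss of a support vector machine (SVM) that uses the features indicated by $q$. With $d$ features and budget $m$, the problem is

$$\tilde p^*\in\arg\min\{\omega(q):\ q\in\{0,1\}^d,\ \mathbf 1^\top q=m\}.\tag{1}$$

Xu, Jin, Ye, Lyu, and King (2009) and Yang, Xu, Lyu, and King (2015) relax Eq. (1) to an MKL problem and keep the $m$ features with the highest scores. Theorem 4 of the latter paper states that

$$\frac{\omega(q)}{\omega(\tilde p^*)}\le\frac1{1-\rho},\qquad \rho=\sigma_{\max}(M^{-1/2}BM^{-1/2}).\tag{2}$$

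Here $M$ is the regularized kernel matrix of the relaxed solution, and $B$ is the part contributed by the features tied at the $m$th score. The bound need not improve as the budget grows, and it can diverge as the regularization vanishes.

Later guarantees for related problems depend on a dimension. For data of rank $r$, Askari, d'Aspremont, and El Ghaoui (2021) match the relaxed value with $m+r+2$ features. For sparse ridge regression, Yi and Li (2026) obtain the ratio $m/(m-r+1)$ within the budget, and also analyze a pipage rounding of at most $r$ coefficients. In experimental design, ratios $1+O(r/m)$ follow from volume sampling (Nikolov, Singh, & Tantipongpipat, 2022), local search (Lau & Zhou, 2022) and interlacing polynomials (Lau, Wang, & Zhou, 2024). Tantipongpipat (2020) shows that regularization reduces the loss. Dereziński, Liang, and Mahoney (2020) replace the rank by an effective dimension $D$ and obtain $1+8D/m+8\sqrt{\ln(m/D)/m}$ for $m\ge4D$. None of these ratios decays faster than the dimension divided by the budget. Second-order losses are classical when a fixed design is replicated more and more often (Pukelsheim, 2006, Chapter 12), but features cannot be replicated.

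Our guarantee uses a quantity that can be much smaller than $D$.

**Definition 1** (*Truncated effective dimension*). Let vectors $v_i$ carry weights $p_i\in[0,1]$, and suppose $\Sigma=\sum_ip_iv_iv_i^\top\preceq I$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and call $\ell_i=\|v_i\|^2$ the leverage of $v_i$. The effective dimension is $D=\sum_j\sigma_j=\sum_ip_i\ell_i$. The truncated effective dimension is

$$\Gamma=\min_{0\le t\le1}\Big\{\sum_j\min(\sigma_j,t)+\sum_ip_i(\ell_i-t)_+\Big\}.\tag{3}$$

Taking $t=0$ gives $\Gamma\le D$. If all leverages are at most $\ell$, then $\Gamma\le\sum_j\min(\sigma_j,\ell)$, so a direction costs at most $\ell$ rather than $1$. The second sum in Eq. (3) accommodates a few features of large leverage.

We prove a **performance guarantee** in terms of $\Gamma$ that is never weaker than Eq. (2) and is of second order when leverages are evenly spread. We also prove **matching lower bounds**, up to absolute constants.

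The algorithm combines two known ideas. The first is a balancing walk, as in Deville and Tillé (2004) and Bansal (2019). For Euclidean imbalance, a comparable truncation of the spectrum appears in the analysis of the Gram–Schmidt walk by Harshaw, Sävje, Spielman, and Zhang (2024). The second is the regularized determinantal sampling of Dereziński et al. (2020).

The difficulty is that the loss measures imbalance in the inverse kernel matrix of the *selected* features. Converting a Euclidean bound directly brings back the factor $1/(1-\rho)$. Spectral rounding with error $O(\sqrt\ell)$ (Ezeunala & Jiang, 2026) by itself controls the loss only to order $\ell$. Our main step, Lemma 3, shows that the walk can reduce the effective dimension of the unrounded part from $D$ to $O(\Gamma)$, even if the kernel matrix becomes nearly singular along the way.

Section 2 treats classification and Section 3 treats regression. Section 4 gives the lower bounds, Section 5 considers random data, and Section 6 concludes. The longer proofs are in the appendices.

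## 2. Non-monotonic feature selection via balanced rounding

We first express the loss as an imbalance among the tied features. We then describe the rounding and state its guarantee.

Let $x_i\in\mathbb R^N$ hold the values of feature $i$ on the $N$ examples. Let $y\in\{\pm1\}^N$ contain both labels, and put $z_i=x_i\circ y$. For $C,\tau>0$ and $p\in[0,1]^d$, define

$$M(p)=\tau I+\sum_ip_iz_iz_i^\top,\qquad \omega(p)=\max_{\alpha\in\mathcal P}\ 2f(\alpha)-\alpha^\top M(p)\alpha,\tag{4}$$

where $f(\alpha)=\mathbf 1^\top\alpha$ and $\mathcal P=\{\alpha: y^\top\alpha=0,\ 0\le\alpha\le C\}$. Write $|p|=\sum_ip_i$. The MKL relaxation minimizes $\omega(p)$ over $p\in[0,1]^d$ with $|p|=m$.

Let $(p^*,\alpha)$ be a saddle point of the relaxation, as provided by Theorems 1 and 2 of Yang et al. (2015). Clearly $\omega(p^*)\le\omega(\tilde p^*)$. Running times below count real arithmetic operations and symmetric eigendecompositions, given this saddle point.

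Let $\lambda$ be the $m$th largest of the scores $(z_i^\top\alpha)^2$. Let $\mathcal A$ and $\mathcal B$ be the sets of features with score above $\lambda$ and equal to $\lambda$, respectively. Since $p^*$ maximizes the weighted sum of scores, it equals $1$ on $\mathcal A$ and $0$ outside $\mathcal A\cup\mathcal B$. Its restriction $p$ to $\mathcal B$ satisfies $|p|=s:=m-|\mathcal A|\ge1$.

A *completion* selects $\mathcal A$ and $s$ members of $\mathcal B$. We use $q$ for its indicator and also for the restriction of that indicator to $\mathcal B$. The algorithm of Yang et al. returns an arbitrary completion.

From now on, sums over $i$ run over $\mathcal B$ unless stated otherwise. Change signs so that $z_i^\top\alpha=\sqrt\lambda$ on $\mathcal B$, and put

$$M=M(p^*),\qquad B=\sum_ip_iz_iz_i^\top,\qquad v_i=M^{-1/2}z_i.$$

We apply Definition 1 to these vectors. Then $\Sigma=M^{-1/2}BM^{-1/2}$, $\rho=\sigma_1$, and $A:=I-\Sigma\succ0$. For $\pi\in[0,1]^{\mathcal B}$, define

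$$H(\pi)=A+\sum_i\pi_iv_iv_i^\top,\qquad \Delta(\pi)=\sum_i(\pi_i-p_i)v_i,\qquad \mathcal E(\pi)=\Delta(\pi)^\top H(\pi)^{-1}\Delta(\pi).$$

**Lemma 1.** *For every completion $q$:*

1. $\lambda\le\omega(p^*)\min\{\rho/s,\,1/m\}$;
2. $(1-\rho)\,\omega(q)\le\omega(p^*)$;
3. $\omega(q)\le\omega(p^*)+\lambda\,\mathcal E(q)$.

**Proof.** We use only that $f$ is concave, $f(0)=0$, and $\mathcal P$ is convex and contains $0$. Optimality of $\alpha$ gives

$$f(\alpha+\eta)-f(\alpha)\le\eta^\top M\alpha\qquad\text{whenever }\alpha+\eta\in\mathcal P.\tag{5}$$

The choice $\eta=-\alpha$ yields $\omega(p^*)\ge\alpha^\top M\alpha$. Moreover $\alpha^\top M\alpha\ge m\lambda$ and $s\lambda=\alpha^\top B\alpha\le\rho\,\alpha^\top M\alpha$. This proves part 1.

Next, $M(q)\succeq M-B\succeq(1-\rho)M$. For $\beta\in\mathcal P$ and $\beta'=(1-\rho)\beta$, we therefore have

$$(1-\rho)\big[2f(\beta)-\beta^\top M(q)\beta\big]\le2f(\beta')-\beta'^\top M\beta'\le\omega(p^*).$$

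This proves part 2, which is the known bound (2).

Finally, $\alpha^\top M(q)\alpha=\alpha^\top M\alpha$. Hence Eq. (5) implies

$$2f(\alpha+\eta)-(\alpha+\eta)^\top M(q)(\alpha+\eta)\le\omega(p^*)-2\sqrt\lambda\,\eta^\top\sum_i(q_i-p_i)z_i-\eta^\top M(q)\eta.\tag{6}$$

Maximizing the right side over $\mathbb R^N$ proves part 3. ∎

If $\lambda=0$, every completion is optimal, so assume $\lambda>0$. The vector $a=M^{1/2}\alpha/\sqrt\lambda$ satisfies $a^\top v_i=1$ on $\mathcal B$. Thus $\Delta(\pi)=(H(\pi)-I)a$, and expanding gives

$$\mathcal E(\pi)=a^\top H(\pi)^{-1}a-\|a\|^2+|\pi|-s.\tag{7}$$

Our balancing tool is a deterministic second-moment form of Bansal's (2019) rounding.

**Lemma 2.** *Let $\pi^0\in[0,1]^{\mathcal B}$, let $w_0$ and $w_i$ $(i\in\mathcal B)$ be Euclidean vectors, let $L$ be an affine function, and fix $h\ge1$ linear forms. In polynomial time one can find $\pi\in[0,1]^{\mathcal B}$ that agrees with $\pi^0$ on these forms, has at most $2h-1$ fractional coordinates, and satisfies*

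$$\Big\|w_0+\sum_i(\pi_i-\pi^0_i)w_i\Big\|^2+L(\pi)\le\|w_0\|^2+L(\pi^0)+2\sum_i\pi_i^0(1-\pi_i^0)\|w_i\|^2.$$

**Proof.** Let $\Psi(\pi)$ be the left side plus $2\sum_i\pi_i(1-\pi_i)\|w_i\|^2$. The right side is $\Psi(\pi^0)$. Suppose the current point has at least $2h$ fractional coordinates, and choose $2h$ of them. On directions $u$ supported there, the quadratic part of $\Psi$ is

$$Q(u)=\Big\|\sum_iu_iw_i\Big\|^2-2\sum_iu_i^2\|w_i\|^2.$$

The Gram matrix of the chosen nonzero $w_i$, normalized to unit length, has trace at most $2h$. Fewer than $h$ of its eigenvalues exceed $2$, so $Q$ has fewer than $h$ positive eigenvalues.

The directions that preserve the forms make up a space of dimension at least $h$. This space therefore contains some $u\ne0$ with $Q(u)\le0$. Along $u$ the function $\Psi$ is concave, so moving to one of the two endpoints of the feasible segment does not increase it. Each such move makes another coordinate integral. ∎

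We measure the rounding that remains to be done at $\pi$ by

$$\mathcal D(\pi)=\sum_i\pi_i(1-\pi_i)\,v_i^\top H(\pi)^{-1}v_i.$$

**Lemma 3.** *For every $\theta\in(0,1]$, one can find in polynomial time $\pi\in[0,1]^{\mathcal B}$ with $|\pi|=\theta s$ such that $\delta=\sum_i(\pi_i/\theta-p_i)v_i$ satisfies*

$$\delta^\top A^{-1}\delta+\mathcal D(\pi)\le4\Gamma/\theta.$$

Appendix A contains the proof. The next lemma, proved in Appendix B, finishes the rounding.

**Lemma 4.** *Let $\pi\in[0,1]^{\mathcal B}$. In each case below, a completion $q$ with the stated property can be found in polynomial time.*

*(a) If $|\pi|=s$ and $\mathcal D(\pi)\le2/3$, then $\xi=\sum_i(q_i-\pi_i)v_i$ satisfies $\xi^\top H(q)^{-1}\xi\le6\mathcal D(\pi)$.*

*(b) If $|\pi|+\mathcal D(\pi)\le s-1$, then $a^\top H(q)^{-1}a\le a^\top H(\pi)^{-1}a$.*

Algorithm 1 puts these steps together. The function minimized in Eq. (3) is piecewise linear, so $\Gamma$ is found by checking its breakpoints.

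> **Algorithm 1** Feature selection via balanced rounding
>
> **Input:** training data and the budget $m$.
>
> **Procedure:**
> - Solve the MKL relaxation, and compute $\lambda,\mathcal A,\mathcal B,s,\Gamma$.
> - If $\lambda=0$ or $32\Gamma>s$, return any completion.
> - Otherwise, if $\Gamma\le1/6$, apply Lemma 3 with $\theta=1$ and then Lemma 4(a).
> - Otherwise, apply Lemma 3 with $\theta=1-13\Gamma/s$ and then Lemma 4(b).

**Remark.** The output still consists of $m$ features with the highest scores. The whole improvement comes from how ties are resolved.

**Theorem 1.** *Algorithm 1 is deterministic, rounds in polynomial time, and selects exactly $m$ features. Its output satisfies*

$$\frac{\omega(q)}{\omega(\tilde p^*)}\le\frac{\omega(q)}{\omega(p^*)}\le\frac1{1-\rho\min\{1,\,32\Gamma/s\}}.\tag{8}$$

*If $32\Gamma\le s$, then moreover*

$$\frac{\omega(q)}{\omega(p^*)}\le1+32\,\Gamma\min\Big\{\frac\rho s,\frac1m\Big\}.\tag{9}$$

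The theorem is proved in Appendix C.

**Corollary 1.** *If the data have rank $r$ and the tied features have leverage at most $\ell\le1/32$, then*

$$\frac{\omega(q)}{\omega(p^*)}\le1+\frac{32}m\sum_j\min(\sigma_j,\ell)\le1+\frac{32\,r\ell}m.$$

**Proof.** We have $\Gamma\le D\le\ell s$, so Eq. (9) applies. Take $t=\ell$ in Eq. (3). ∎

For $\ell=O(r/m)$ the loss is $O(r^2/m^2)$, uniformly in $\tau$ and $C$. A relative error $\varepsilon$ then needs a budget of order $r/\sqrt\varepsilon$ rather than $r/\varepsilon$.

Low rank is not required. If $\sigma_j\le(k/j)^b$ for a fixed $b>1$ and $\ell=O(k/m)$, the loss is $O((k/m)^{2-1/b})$.

## 3. Non-monotonic feature selection for regression

Yang et al. (2015) also select features for support vector regression, but state no guarantee for it. Written in terms of the difference of the two dual vectors, their objective is Eq. (4) with

$$z_i=x_i,\quad\tau=0,\quad f(\alpha)=y^\top\alpha-\varepsilon\|\alpha\|_1,\quad\mathcal P=\{\alpha:\mathbf 1^\top\alpha=0,\ \|\alpha\|_\infty\le C\}.$$

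Now $M$ may be singular, and $\rho$ may equal $1$. We define $v_i$, $\rho$ and $\Gamma$ using the pseudoinverse of $M$, and read $1/0$ as $\infty$.

**Theorem 2.** *Let $\tau\ge0$, let $\mathcal P$ be a compact convex set containing $0$, and let $f$ be continuous and concave with $f(0)=0$. Suppose $\omega(p^*)>0$. Given a saddle point and a bound on the diameter of $\mathcal P$, a completion satisfying the bounds of Theorem 1 can be found in deterministic polynomial time.*

**Proof.** Parts 1 and 2 of Lemma 1 and Eq. (6) remain valid. They settle the cases $\lambda=0$ and $32\Gamma>s$.

Otherwise $\lambda\Gamma>0$. Choose $\zeta>0$ with $\zeta\operatorname{diam}(\mathcal P)^2\le3\lambda\Gamma$. Keep $p^*$ and $\alpha$, but run the rounding with $M+\zeta I$ in place of $M$ in the definitions of $v_i$ and $a$.

Every $z_i$ with $p_i>0$ lies in the range of $M$. Thus neither the leverages of these features nor the eigenvalues $\sigma_j$ increase, and $\Gamma_\zeta\le\Gamma$. Eq. (C.1) of Appendix C gives $\mathcal E_\zeta(q)\le29\Gamma$. Adding and subtracting $\zeta\|\eta\|^2$ in Eq. (6), we obtain

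$$\omega(q)\le\omega(p^*)+\lambda\mathcal E_\zeta(q)+\zeta\operatorname{diam}(\mathcal P)^2\le\omega(p^*)+32\lambda\Gamma.$$

Part 1 of Lemma 1 gives Eq. (9), which implies Eq. (8). ∎

**Remark** (*Additive nonlinear kernels*). Suppose feature $i$ contributes an arbitrary matrix $K_i\succeq0$ to $M(p)$, with score $\alpha^\top K_i\alpha$. If $\lambda=0$, every completion is again optimal. Otherwise put $z_i=K_i\alpha/\sqrt\lambda$ for $i\in\mathcal B$. Then $z_iz_i^\top\alpha=K_i\alpha$, and $z_iz_i^\top\preceq K_i$ by the Cauchy–Schwarz inequality.

Replacing the tied kernels by $z_iz_i^\top$ therefore preserves the saddle point and its value, and can only increase $\omega(q)$. The proofs never use the rank of the other kernels. So Theorem 2 applies, with $\rho$ and $\Gamma$ computed after this replacement.

## 4. Lower bounds on feature selection for classification

Both lower bounds use one family of datasets. Fix $\sigma\in(0,1)$, and put $\kappa=\sigma/(1-\sigma)$ and $d=2m$. Let $G\in\mathbb R^{n\times d}$ satisfy $G\mathbf 1=0$.

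Take $N=4n$ examples in $n$ groups, each labelled $(+,+,-,-)$. Let $u_j$ equal $\frac12(1,-1,1,-1)$ on group $j$ and zero elsewhere, and let $u_0=\mathbf 1/\sqrt N$. Set

$$z_i=\sqrt{\kappa/m}\;u_0+\sum_{j=1}^nG_{ji}u_j,\qquad x_i=z_i\circ y,\qquad\tau=1,\qquad C=2.$$

**Lemma 5.** *For this dataset, $p^*=\mathbf 1/2$ is optimal, all features are tied, $s=m$, and $M=I+B$. On the span of $u_0,\dots,u_n$, the matrix $B$ is $\operatorname{diag}(\kappa,GG^\top/2)$. For every $q$ feasible in Eq. (1) and every $\eta\in\mathbb R^n$ with $\kappa\|\eta\|_\infty^2\le m/n$,*

$$\frac{\omega(q)}{\omega(p^*)}\ge1+\frac\sigma m\Big(2\eta^\top Gq-\eta^\top(I+GG^\top)\eta\Big).\tag{10}$$

**Proof.** The form of $B$ follows from $G\mathbf 1=0$. The feasible vector $\alpha=(1-\sigma)\mathbf 1$ satisfies $M\alpha=\mathbf 1$, and all scores equal $\lambda=\sigma(1-\sigma)N/m$. Hence $(p^*,\alpha)$ is a saddle point, with value $(1-\sigma)N$.

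The vector $-\sqrt\lambda\sum_j\eta_ju_j$ is orthogonal to $y$, and its entries have magnitude at most $1-\sigma$. Adding it to $\alpha$ thus preserves feasibility. Since $M\alpha=\mathbf 1$, Eq. (6) holds with equality. Now use $G\operatorname{diag}(q)G^\top\preceq GG^\top$ and $\lambda/\omega(p^*)=\sigma/m$. ∎

### 4.1. Integrality gap for a given spectrum

**Theorem 3.** *Let $n\ge1$, $1>\sigma_1\ge\dots\ge\sigma_{n+1}>0$ and $0<\ell\le1$. For every integer*

$$m\ge n\max\Big\{\frac8\ell,\ \frac{1-\sigma_{n+1}}{1-\sigma_1}\Big\},$$

*there is a dataset with an optimal relaxed solution for which $s=m$, the nonzero eigenvalues of $\Sigma$ are exactly $\sigma_1,\dots,\sigma_{n+1}$, all leverages are at most $\ell$, and*

$$\frac{\omega(\tilde p^*)}{\omega(p^*)}\ge1+\frac{\rho}{192\,s}\sum_{j\ge2}\min(\sigma_j,\ell).$$

Appendix D gives the construction. When $\ell\le1/32$ or $m\ge32(n+1)$, Eq. (9) gives the same expression as an upper bound, apart from the constant and the single term $j=1$. That term changes the sum by at most a factor of two if $\sum_{j\ge2}\sigma_j\ge\min(\sigma_1,\ell)$.

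### 4.2. Hardness of approximation

An integrality gap does not rule out algorithms that bypass the relaxation. The next theorem applies to all polynomial-time algorithms.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix a perfect square $h\ge4$, and $\sigma\in(0,1)$ such that $\sqrt{\sigma/(1-\sigma)}$ is rational. Consider rational datasets, supplied with an optimal relaxed solution, for which*

$$s=m=hN,\qquad\rho=\sigma,\qquad\max_i\ell_i\le3\rho N/m,\qquad\Gamma\le6D/h.$$

*On these datasets it is NP-hard to approximate Eq. (1) within $1+c\rho^2N^2/m^2$, and also within $1+c\rho\Gamma/s$.*

The proof, in Appendix D, also shows that a poorly chosen completion can lose a factor $1+\rho^2/32$ on such data, however large $m/N$ is. Theorem 1 therefore cannot be obtained by a sharper analysis of arbitrary tie-breaking.

## 5. Feature selection on random data

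Corollary 1 refers to leverages at the relaxed solution. For Gaussian features these can be bounded in advance.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. Let $d\ge3$, and let $x_1,\dots,x_d$ be independent $\mathcal N(0,\Omega)$ vectors, with $\Omega\succ0$ arbitrary. With probability at least $1-1/d$, simultaneously for all labels, all $C,\tau>0$ and all budgets $c_0N\log d\le m\le d$, Algorithm 1 satisfies*

$$\frac{\omega(q)}{\omega(p^*)}\le1+c_0\,\frac{N(N+\log d)}{m^2}.$$

**Proof.** Put $g_k=\Omega^{-1/2}x_k$. For $u\in\mathbb R^N$ and unit vectors $w$, let

$$E_u=\{g:|u^\top g|>1\},\qquad F_w=\{g:|w^\top g|>1/2\}.$$

Two symmetric slabs are positively correlated under Gaussian measure (Šidák, 1967), and hence so are their complements. Thus $\Pr(E_u\cap F_w)\ge0.6\Pr(E_u)$.

The sets $E_u$ and $E_u\cap F_w$ form a class of VC dimension $O(N)$. We use the relative VC inequalities (Boucheron, Bousquet, & Lugosi, 2005, Section 5.1). With probability at least $1-1/(2d)$, every set $E$ in the class satisfies

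$$\tfrac12d\Pr(E)-b\le\#\{k:g_k\in E\}\le2d\Pr(E)+b,\qquad b=O(N\log d).$$

With probability at least $1-1/(2d)$, we also have $\max_k\|g_k\|^2=O(N+\log d)$.

We may assume $\lambda>0$. For $u=\Omega^{1/2}(\alpha\circ y)/\sqrt\lambda$, we have $\mathcal A=\{k:g_k\in E_u\}$ and $\mathcal B=\{k:|u^\top g_k|=1\}$. Almost surely, general position gives $|\mathcal B|\le N$ for every $u$, so $|\mathcal A|\ge m-N$.

For large $c_0$, each $F_w$ therefore contains at least $0.15(m-N-b)-b\ge m/8$ of the vectors indexed by $\mathcal A$. It follows that $\sum_{k\in\mathcal A}g_kg_k^\top\succeq(m/32)I$. Hence

$$\ell_i\le g_i^\top\Big(\sum_{k\in\mathcal A}g_kg_k^\top\Big)^{-1}g_i=O\Big(\frac{N+\log d}m\Big).$$

This is at most $1/32$ for large $c_0$, and Corollary 1 applies. ∎

## 6. Conclusion

The loss from rounding the MKL relaxation is controlled by the spectrum of the tied features, truncated at their leverage. The resulting guarantee contains that of Yang et al. (2015), covers regression and additive kernels, and decays quadratically in the budget for evenly spread features. Unless P = NP, no polynomial-time method improves this rate by more than a constant factor.

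We have not optimized the constant $32$, and bounds based on the rank may be numerically smaller for modest budgets. The sharp constant and an empirical study remain open, as does selection inside kernels that are not additive over features.

## Appendix A. Proof of Lemma 3

If $D\le4\Gamma$, take $\pi=\theta p$. Then $\delta=0$ and $H(\pi)\succeq\theta I$, so $\mathcal D(\pi)\le D\le4\Gamma$.

Now suppose $D>4\Gamma$. Let $t$ attain the minimum in Eq. (3), and put

$$k=\#\{j:\sigma_j>t\},\qquad T=\sum_{j>k}\sigma_j,\qquad J=\sum_ip_i(\ell_i-t)_+.$$

Then $\Gamma=kt+T+J$. Since $\min(\sigma_j,t)\ge t\sigma_j$, we have $\Gamma\ge tD$, so $t<1/4$. Also $k\ge1$, because $k=0$ would give $\Gamma\ge D$.

**The walk.** Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $t$. Define

$$\bar v_i=\frac{v_i}{\max(1,\|v_i\|)},\qquad R=\Sigma-\sum_ip_i\bar v_i\bar v_i^\top.$$

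As $0\preceq R\preceq I$, we have $\|R\|_F^2\le\operatorname{tr}R=\sum_ip_i(\ell_i-1)_+$.

Apply Lemma 2 from $\pi^0=\theta p$ with $k+1$ forms: the sum $|\pi|$, and the coordinates of $\sum_i\pi_iv_i$ along the top $k$ eigenvectors of $\Sigma$. With the Frobenius norm on matrices, use

$$w_0=(0,-R),\qquad w_i=\frac1\theta\big(A^{-1/2}Pv_i,\ \bar v_i\bar v_i^\top\big),\qquad L(\pi)=\frac2\theta\sum_i\pi_i(\ell_i-t)_+.$$

The output has $|\pi|=\theta s$, $P\delta=\delta$, and at most $2k+1$ fractional coordinates.

Put $W=\theta^{-1}\sum_i\pi_i\bar v_i\bar v_i^\top-\Sigma$. Then $w_0+\sum_i(\pi_i-\pi_i^0)w_i=(A^{-1/2}\delta,W)$. Also,

$$\sum_ip_i\|A^{-1/2}Pv_i\|^2=\sum_{j>k}\frac{\sigma_j}{1-\sigma_j}\le\frac43T.$$

For all $x\ge0$ we have $\min(x,1)^2+(x-1)_+\le tx+(x-t)_+$, as one checks on $[0,t]$, $[t,1]$ and $[1,\infty)$. Lemma 2 therefore gives

$$\begin{aligned}\delta^\top A^{-1}\delta+\|W\|_F^2+L(\pi)&\le\|R\|_F^2+2J+\frac2\theta\Big[\frac43T+\sum_ip_i\min(\ell_i,1)^2\Big]\\&\le\frac2\theta\Big[\frac43T+tD+2J\Big].\end{aligned}\tag{A.1}$$

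**The remaining dimension.** Let $Y=\sum_i\pi_i(1-\pi_i)v_iv_i^\top$, so that $0\preceq Y\preceq H(\pi)$. Work in an eigenbasis of $H(\pi)$, with eigenvalues $h_j$ in decreasing order. Since $0\le Y_{jj}\le h_j$,

$$\mathcal D(\pi)=\sum_j\frac{Y_{jj}}{h_j}\le\frac2\theta\operatorname{tr}Y+\sum_j\Big(1-\frac{2h_j}\theta\Big)_+.$$

Thus a nearly singular direction costs at most $1$.

We have $H(\pi)\succeq\theta A+\theta(\Sigma+W)=\theta(I+W)$. If $\nu_j$ are the eigenvalues of $W$ in decreasing order, Weyl's monotonicity theorem gives $h_j/\theta\ge1+\nu_j$. Hence

$$(1-2h_j/\theta)_+\le(-1-2\nu_j)_+\le\nu_j^2.$$

Only fractional coordinates contribute to $Y$, so $\operatorname{tr}Y\le(2k+1)t/4+\sum_i\pi_i(\ell_i-t)_+$. Consequently,

$$\mathcal D(\pi)\le\frac{(k+\frac12)t}\theta+L(\pi)+\|W\|_F^2.\tag{A.2}$$

Combine Eqs. (A.1) and (A.2), and use $tD\le kt+T/4$ and $k\ge1$:

$$\theta\big[\delta^\top A^{-1}\delta+\mathcal D(\pi)\big]\le\frac72kt+\frac{19}6T+4J\le4\Gamma.\qquad∎$$

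## Appendix B. Proof of Lemma 4

Write $H=H(\pi)$ and $\mathcal D=\mathcal D(\pi)$.

**Part (a).** If $\mathcal D=0$, then $\pi$ is integral, because no $v_i$ vanishes. In that case take $q=\pi$. Otherwise put

$$w_i=H^{-1/2}v_i,\qquad X(q)=\sum_i\pi_i(1-q_i)\|w_i\|^2,\qquad\gamma=\frac{2\mathcal D}{1-\mathcal D}\le6\mathcal D.$$

Apply Lemma 2 from $\pi$, with $w_0=0$, $L=\gamma X$, and the coordinate sum as the only form. The output $q$ has at most one fractional coordinate and an integer sum, so it is a completion. Since $X(\pi)=\mathcal D$,

$$\xi^\top H^{-1}\xi+\gamma X(q)\le\gamma\mathcal D+2\mathcal D=\gamma.$$

In particular $X(q)\le1$, and $\xi=0$ if equality holds. Otherwise we use

$$H(q)\succeq H-\sum_i\pi_i(1-q_i)v_iv_i^\top\succeq(1-X(q))H$$

to conclude that $\xi^\top H(q)^{-1}\xi\le\gamma$.

**Part (b).** We condition the determinantal distribution of Dereziński et al. (2020) on its size, and derandomize as in Nikolov et al. (2022).

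Select all indices with $\pi_i=1$, and let $A_0=A+\sum_{\pi_i=1}v_iv_i^\top$. Let $k$ be the remaining budget and $\mathcal F$ the set of fractional indices. The hypothesis becomes $\sum_{i\in\mathcal F}\pi_i+\mathcal D\le k-1$. If $|\mathcal F|\le k$, select all of $\mathcal F$ and fill the budget arbitrarily, which gives $H(q)\succeq H$.

Suppose $|\mathcal F|>k$. Let $V$ have columns $v_i$ for $i\in\mathcal F$, and put

$$\Pi=\operatorname{diag}(\pi_i)_{i\in\mathcal F},\qquad O=\Pi(I-\Pi)^{-1},$$

$$\Lambda=O^{1/2}(I+V^\top A_0^{-1}V)O^{1/2},\qquad\beta=O^{1/2}V^\top A_0^{-1}a.$$

For a $k$-set $S\subseteq\mathcal F$ with corresponding completion $q_S$, the Woodbury identity gives

$$a^\top H(q_S)^{-1}a=a^\top A_0^{-1}a-\beta_S^\top\Lambda_S^{-1}\beta_S,\qquad a^\top H^{-1}a=a^\top A_0^{-1}a-g,$$

where $g=\beta^\top(I+\Lambda)^{-1}\beta$. So we need a set $S$ with $\beta_S^\top\Lambda_S^{-1}\beta_S\ge g$.

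The same identity gives $(I+\Lambda)^{-1}=O^{-1/2}(\Pi-\Pi V^\top H^{-1}V\Pi)O^{-1/2}$. Taking traces, the eigenvalues $\mu_j>0$ of $\Lambda$ satisfy

$$\sum_j\frac{\mu_j}{1+\mu_j}=\sum_{i\in\mathcal F}\pi_i+\mathcal D\le k-1.$$

Let $e_l$ denote the $l$th elementary symmetric polynomial, and let $\mu_{-j}$ omit $\mu_j$. The sequence $(e_l(\mu_{-j}))_l$ is proportional to the distribution of a sum of independent Bernoulli variables with parameters $\mu_{j'}/(1+\mu_{j'})$, $j'\ne j$. The mean of this sum is strictly below $k-1$.

Such a distribution is unimodal, with a mode within $1$ of its mean (Darroch, 1964). Hence $e_k(\mu_{-j})\le e_{k-1}(\mu_{-j})$, and

$$e_k(\mu)=e_k(\mu_{-j})+\mu_je_{k-1}(\mu_{-j})\le(1+\mu_j)\,e_{k-1}(\mu_{-j}).$$

Let $\hat\beta_j$ be the coordinates of $\beta$ in an eigenbasis of $\Lambda$. The sum of the principal minors of order $k$ is orthogonally invariant. This gives a standard volume sampling identity (see Rodomanov & Kropotov, 2020), to which we apply the last inequality:

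$$\begin{aligned}\sum_{|S|=k}\det(\Lambda_S)\,\beta_S^\top\Lambda_S^{-1}\beta_S&=\sum_{|S|=k}\big[\det(\Lambda+\beta\beta^\top)_S-\det\Lambda_S\big]\\&=\sum_j\hat\beta_j^2\,e_{k-1}(\mu_{-j})\ \ge\ g\,e_k(\mu).\end{aligned}$$

Since $e_k(\mu)=\sum_{|S|=k}\det\Lambda_S$, a suitable $S$ exists.

To find it, decide the indices one at a time. At each step keep a nonempty family of consistent $k$-sets on which the sum of $\det(\Lambda+\beta\beta^\top)_S-(1+g)\det\Lambda_S$ is nonnegative.

These sums are computable in polynomial time. For $Z\succ0$, delete the rejected indices and let $U$ be the set of accepted ones. The sum of $\det Z_S$ over consistent sets is $\det Z_U$ times $e_{k-|U|}$ of the eigenvalues of the Schur complement of $Z_U$. ∎

## Appendix C. Proof of Theorem 1

Lemma 1 covers the cases $\lambda=0$ and $32\Gamma>s$. In the remaining case we prove

$$\mathcal E(q)\le29\,\Gamma.\tag{C.1}$$

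The argument uses only that $A=I-\Sigma\succ0$, that $|p|=s\ge32\Gamma$ is an integer, and that $a^\top v_i=1$ for all $i$.

**Case $\Gamma\le1/6$.** Lemma 3 gives $\delta^\top A^{-1}\delta+\mathcal D(\pi)\le4\Gamma\le2/3$, so Lemma 4(a) applies. We have $\Delta(q)=\delta+\xi$ and $H(q)\succeq A$. The triangle and Cauchy–Schwarz inequalities give

$$\mathcal E(q)\le\Big(\sqrt{\delta^\top A^{-1}\delta}+\sqrt{6\mathcal D(\pi)}\Big)^2\le7\big[\delta^\top A^{-1}\delta+\mathcal D(\pi)\big]\le28\Gamma.$$

**Case $\Gamma>1/6$.** Here $\theta=1-13\Gamma/s\ge19/32$, so $4/\theta<7$. Lemma 3 gives

$$|\pi|+\mathcal D(\pi)\le s-13\Gamma+7\Gamma\le s-1.$$

By Lemma 4(b) and Eq. (7), $\mathcal E(q)\le\mathcal E(\pi)+(1-\theta)s$.

Since $\Delta(\pi)=\delta-(1/\theta-1)\sum_i\pi_iv_i$, completing squares term by term gives

$$\mathcal E(\pi)=\max_\eta\Big\{2\eta^\top\Delta(\pi)-\eta^\top A\eta-\sum_i\pi_i(\eta^\top v_i)^2\Big\}\le\delta^\top A^{-1}\delta+\Big(\frac1\theta-1\Big)^2\theta s.$$

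Therefore

$$\mathcal E(q)\le\frac{4\Gamma}\theta+\frac{(1-\theta)s}\theta=\frac{17\Gamma}\theta\le29\Gamma.$$

This proves Eq. (C.1). Parts 1 and 3 of Lemma 1 now yield Eq. (9). Eq. (8) follows because $1+x\le1/(1-x)$ for $0\le x<1$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We use Lemma 5 with $\sigma=\sigma_1$, and index the rows of $G$ by $j=2,\dots,n+1$.

Let $n_j$ be the smallest odd integer that is at least $4\sigma_j/\ell$, and put $\gamma_j=2\sigma_j/n_j$. If $n_j>1$, then $n_j\le3(n_j-2)<12\sigma_j/\ell$. In all cases,

$$\tfrac16\min(\sigma_j,\ell)\le\gamma_j\le\ell/2.$$

Also $\sum_jn_j+2\le8n/\ell\le d$. We can therefore choose vectors $\chi$ and $b_j$ in $\{0,\pm1\}^d$ with disjoint supports, such that:

- $\chi$ has two nonzero entries, with sum $0$;
- $b_j$ has $n_j$ nonzero entries, with sum $1$.

Put

$$c_j=b_j-\frac{\mathbf 1}d+\frac\chi{\sqrt{2d}}.$$

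Direct computation gives $c_j^\top\mathbf 1=0$, $\|c_j\|^2=n_j$, and $c_j^\top c_l=0$ for $j\ne l$.

Let row $j$ of $G$ be $\sqrt{\gamma_j/(1-\sigma_j)}\,c_j^\top$. Then $GG^\top/2=\operatorname{diag}(\sigma_j/(1-\sigma_j))$, so $\Sigma$ has the required spectrum. Since $d\ge16n$, each vector $(c_{ji})_j$ has norm at most $17/16$. Hence

$$\ell_i=\frac{\sigma_1}m+\sum_j\gamma_jc_{ji}^2\le\frac\ell8+\frac\ell2\Big(\frac{17}{16}\Big)^2\le\ell.$$

For every feasible $q$, the number $c_j^\top q$ is within $1/\sqrt{2d}\le1/4$ of $\mathbb Z+\frac12$. Thus $|c_j^\top q|\ge1/4$. Choose

$$\eta_j=\tfrac18\operatorname{sign}(c_j^\top q)\sqrt{\gamma_j(1-\sigma_j)}.$$

The assumption on $m$ gives $\kappa\eta_j^2\le m/n$. The matrix $I+GG^\top$ is diagonal, with entries at most $2/(1-\sigma_j)$. So the bracket in Eq. (10) is at least

$$\sum_j\Big(\frac{\gamma_j}{16}-\frac{\gamma_j}{32}\Big)\ge\frac1{192}\sum_{j\ge2}\min(\sigma_j,\ell).\qquad∎$$

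**Proof of Theorem 4.** As in the hardness proofs for discrepancy of Charikar, Newman, and Nikolov (2011), we reduce from set splitting. We use Lemma 3.2 of Spielman and Zhang (2022), which builds on Guruswami (2004). It provides a constant $\gamma>0$ such that, given $n$ sets of size four with each element in at most three sets, it is NP-hard to distinguish the following cases:

- (yes) some subset of the elements meets every set in exactly two elements;
- (no) every subset fails to do so for at least $\gamma n$ sets.

We may assume that there are at most $4n$ elements. Put $m=4hn$ and $d=2m$. Form an $n\times d$ matrix $G_0$ whose columns are the incidence vectors of the elements, $h$ copies of each of $3\mathbf e_j$ and $-3\mathbf e_j$ for every $j$, and zero columns for the rest. There are at least $m$ zero columns, and each row sums to $4$.

Apply Lemma 5 to

$$G=\sqrt{\frac\kappa{16h}}\;G_1,\qquad G_1=G_0\Big(I-\frac{\mathbf 1\mathbf 1^\top}d\Big).$$

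The resulting dataset is rational, and $m=hN$.

*Parameters.* The incidence matrix has squared operator norm at most $12$. The paired columns contribute at least $18hI$ to $G_1G_1^\top$, even after centering. Thus

$$18hI\preceq G_1G_1^\top\preceq G_0G_0^\top\preceq(18h+12)I.$$

The eigenvalues of $GG^\top/2$ therefore lie in $[\kappa/2,\kappa]$. It follows that $\rho=\sigma$ and $D\ge(n+1)\sigma/2$.

The columns of $G_1$ have norm at most $4$, so

$$\ell_i\le\frac\sigma m+\frac{\kappa/h}{1+\kappa/2}\le\frac{3\sigma}h.$$

Hence $\Gamma\le3\sigma(n+1)/h\le6D/h$, and $\rho\Gamma/s\le3\sigma^2/(2h^2)$.

*Yes case.* For feasible $q$ we have $G_1q=G_0q-2\cdot\mathbf 1$. Select a splitting subset and fill the budget with zero columns. Then $Gq=0$, so $\Delta(q)=0$. Lemma 1 gives $\omega(q)=\omega(p^*)$.

*No case.* Suppose that $|(G_1q)_j|\ge b$ on $n'$ rows, where $0<b\le2h$. On those rows take

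$$\eta_j=\operatorname{sign}\big((G_1q)_j\big)\,\frac{b\sqrt{\kappa/(16h)}}{2(1+\kappa)},$$

and set $\eta_j=0$ elsewhere. Then $\kappa\eta_j^2\le m/n$. Since $I+GG^\top\preceq2(1+\kappa)I$, Eq. (10) gives

$$\frac{\omega(q)}{\omega(p^*)}\ge1+\frac{n'}n\cdot\frac{b^2\sigma^2}{128h^2}.\tag{D.1}$$

In the no case, every feasible $q$ leaves at least $\gamma n$ sets unevenly split. For such a set, $(G_1q)_j$ is congruent to $\pm1$ or $\pm2$ modulo $3$, so it is a nonzero integer. Eq. (D.1) with $b=1$ gives

$$\frac{\omega(\tilde p^*)}{\omega(p^*)}\ge1+\frac{\gamma\sigma^2}{128h^2}\ge1+\frac\gamma{192}\cdot\frac{\rho\Gamma}s.$$

The value $\omega(p^*)=(1-\sigma)N$ is known, and $\omega(q)$ is computable by convex quadratic programming. Either approximation with $c=\gamma/200$ would therefore distinguish the two cases. ∎

Finally, take a yes instance and select all the columns $+3\mathbf e_j$, filling the budget with zero columns. This is a completion with $G_1q=(3h-2)\mathbf 1$. Eq. (D.1) with $b=2h$ and $n'=n$ shows that it loses at least the factor $1+\rho^2/32$, as claimed in Section 4.2.

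## References

Askari, A., d'Aspremont, A., & El Ghaoui, L. (2021). Approximation bounds for sparse programs. arXiv:2102.06742.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. In *STOC'19*.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, *9*, 323–375.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *SODA'11* (pp. 1607–1614).

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, *35*, 1317–1321.

Dereziński, M., Liang, F., & Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. In *AISTATS'20*. arXiv:1906.04133.

Deville, J.-C., & Tillé, Y. (2004). Efficient balanced sampling: The cube method. *Biometrika*, *91*, 893–912.

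Ezeunala, E., & Jiang, H. (2026). Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

Guruswami, V. (2004). Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, *38*, 451–469.

Harshaw, C., Sävje, F., Spielman, D. A., & Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*. arXiv:1911.03071.

Lau, L. C., Wang, R., & Zhou, H. (2024). Experimental design using interlacing polynomials. arXiv:2410.11390.

Lau, L. C., & Zhou, H. (2022). A local search framework for experimental design. *SIAM Journal on Computing*, *51*, 900–951.

Nikolov, A., Singh, M., & Tantipongpipat, U. (2022). Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, *47*, 847–877.

Pukelsheim, F. (2006). *Optimal design of experiments*. SIAM.

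Rodomanov, A., & Kropotov, D. (2020). A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, *30*, 1878–1904.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, *62*, 626–633.

Spielman, D. A., & Zhang, P. (2022). Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

Tantipongpipat, U. (2020). λ-regularized A-optimal design and its approximation by λ-regularized proportional volume sampling. arXiv:2006.11182.

Xu, Z., Jin, R., Ye, J., Lyu, M. R., & King, I. (2009). Non-monotonic feature selection. In *ICML'09* (pp. 1145–1152).

Yang, H., Xu, Z., Lyu, M. R., & King, I. (2015). Budget constrained non-monotonic feature selection. *Neural Networks*, *71*, 214–224.

Yi, S., & Li, Y. (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
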